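# Paying for No News: A Square-Root Law for Federated Multi-Player Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated bandit model of Pavamana and Singh, each of $M$ players pays a price $B$ whenever it buys other players' observations from a server. We determine, to second order, the smallest group regret achievable in this model without knowledge of the horizon. Let $L$ be the Lai–Robbins constant of a Bernoulli instance. We give one algorithm whose group regret, payments included, is at most $L\log T+(2+o(1))\sqrt{(M-1)BL\log T}$ on every instance. We then prove that no anytime policy with a uniform polylogarithmic regret guarantee improves the constant $2$ on any instance. The lower bound allows randomized, adaptive and asynchronous purchases, each revealing the entire history. More generally, we find the exact trade-off between an excess pulling regret of order $(\log T)^\beta$ and a buying cost of order $(\log T)^{1-\beta}$, for every $\beta\in(0,1)$ and arbitrary player-specific prices. If the server also publishes pull counts for free, as it does for Buying-UCB, the square-root term disappears and no purchase is needed.

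## I. Introduction

A learner in a stochastic multi-armed bandit (MAB) must keep sampling arms that appear inferior. Lai and Robbins [2] showed that this costs $L\log T$ regret over $T$ rounds, for an explicit instance-dependent constant $L$. If $M$ players face the same arms and pool their observations for free, the group pays this amount once. If they learn separately, it pays $M$ times.

Pavamana and Singh [1] recently put a price on pooling. A server stores all observations, and a player pays $B$ each time it buys the new observations of an arm. For their algorithm, Buying-UCB, they state the group regret bound $O(N\min\{M,B+1\}\log T+MB\log T)$, where $N$ is the number of arms. They give no lower bound. We ask how much the price must add to $L\log T$.

The distinctive feature of this model is that the receiver pays, and pays before knowing whether there is any news. Consider a shopper who relies on other customers' reviews. Her favorite product is almost certainly still the best, but she must pay to confirm it. She can wait longer between purchases only if the group has already gathered enough evidence to cover the wait.

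A rough calculation suggests the answer. Measure time by $u=\log t$, and let one player explore while the others buy at intervals of length $h(u)$. Exploring ahead costs $Lh(u)/2$ on average, and buying costs $(M-1)B\int^u dv/h(v)$. Among spacings proportional to $\sqrt u$, the best total is $2\sqrt{(M-1)BLu}$. We prove that this is the optimum, however the players divide the exploration, stagger their purchases or react to the data.

### A. Related Work

Without communication costs, the second-order term of the optimal regret has order $\log\log T$ [3]. Cooperative algorithms achieve the centralized rate with a number of messages independent of $T$ [4], [5]. In those protocols an informed player can initiate a message, so silence is informative and free. The market of [1] offers no such notification.

The closest impossibility results concern first-order optimality under synchronous communication. Liu, Chen and Zhang [6] study prescribed communication schedules and show that those giving the lowest regret use $\omega(\log\log T)$ rounds. Jin et al. [7] show that anytime batched algorithms cannot be asymptotically optimal with $O(\log\log T)$ batches. Worst-case lower bounds on communication appear in [8], [9]. Shi and Shen [10] add a communication charge to the regret and obtain order-optimal bounds for a known horizon. To our knowledge, no earlier work identifies the order of the second term under priced communication, or its constant.

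Our algorithm uses several known ideas: a single exploring leader [4], exploration in blocks [11], signaling through actions [12], Kullback–Leibler tests [13], and a randomly shifted schedule [14]. The square-root balance resembles Harris's lot-size formula [15]. That a player can free-ride on the actions of others was shown in [16].

*Our Contributions:*

1. We prove an instance-wise lower bound on the combined cost of exploring and buying (Theorem 1).
2. We construct an algorithm, *Checkpoint-Buying*, that matches it using only the single-arm purchases of [1] (Theorem 2).
3. We deduce the exact second-order group regret, the exact trade-off between its two components, and the server's revenue against optimal players (Theorem 3).
4. We show that the free pull counts used by Buying-UCB remove the dependence on the price altogether (Proposition 1).

*Organization of the Paper:* Section II gives the model and Section III the algorithm. Section IV states the results, and Section V concludes. All proofs are in the appendices.

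## II. System Model

There are $M\ge2$ players and $N\ge2$ arms. Each pull of arm $k$ yields an independent Bernoulli reward with mean $\mu_k$. The instance $\mu$ lies in the set $\mathcal M$ of vectors in $(0,1)^N$ with a unique best arm $k^\star$, whose mean is $\mu_*$. Let $\Delta_k=\mu_*-\mu_k$, let $\Delta_{\min}$ be the smallest positive gap, and put

$$L=L(\mu)=\sum_{k\ne k^\star}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu_*)},$$

where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence.

In each round, every player first makes any purchases and then pulls one arm. We write $\gamma_{p,k}(t)=1$ if player $p$ buys arm $k$ in round $t$. The purchase delivers the other players' rewards from arm $k$ in rounds before $t$ that $p$ has not yet received. As in [1, Sec. II], players observe only their own rewards and their purchases. The free broadcast added in [1, Sec. III-B] is treated in Section IV-C. Sharing incentives cancel from the regret, so we omit them.

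Player $p$ pays $B_p>0$ per purchase. Define

$$\bar B=\sum_{p=1}^M B_p-\max_p B_p .$$

For the common price of [1], $\bar B=(M-1)B$.

Let $n_k^{\rm group}(T+1)$ count all pulls of arm $k$ in rounds $1,\dots,T$. The group pulling regret and group buying cost are

$$R^{\rm pull}_{\rm group}(T)=\sum_k\Delta_k\,n_k^{\rm group}(T+1),\qquad R^{\rm buy}_{\rm group}(T)=\sum_{p,k}\sum_{t\le T}B_p\gamma_{p,k}(t).$$

Their sum $R_{\rm group}(T)$ has the same expectation as the group regret in [1].

A *policy* specifies each player's decisions as functions of its observations and of a shared random seed that is independent of the rewards. Policies are *anytime*: their decisions, like those of Buying-UCB, do not depend on $T$.

**Definition 1.** A policy is *regular* if there is a constant $c$ such that

$$\mathbb E_\mu[R^{\rm pull}_{\rm group}(T)]\le c\left(\frac{\log T}{\Delta_{\min}}\right)^{c}\qquad\text{for all }\mu\in\mathcal M,\ T\ge3 .$$

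The constant may depend on $M$, $N$ and the prices. The second-order lower bound of [3] assumes a stronger uniform guarantee, namely $O(\log T/\Delta_k^2)$ pulls of each sub-optimal arm. Independent UCB1 learners are regular, because by [17, Theorem 1] the expected regret of UCB1 over $t$ rounds is at most

$$\sum_{k\ne k^\star}\Big(\frac{8\log t}{\Delta_k}+\Big(1+\frac{\pi^2}{3}\Big)\Delta_k\Big).\tag{1}$$

## III. A Checkpoint-Based Algorithm

A player with the highest price is the *leader*, and the others are *followers*. The followers' prices sum to $\bar B$. All players know a common *candidate* arm $a$, initially arm 1.

Certain integers $n$ are *checkpoints*. Checkpoint $n$ begins in round $T_n=\lceil e^n\rceil$, and $n^+$ denotes the next checkpoint. The schedule in Section III-C ensures that $n^+\le 2n$, and that $n^+$ is known to everyone when the review at $n$ begins.

### A. Arm Pulling Decisions

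At checkpoint $n$ the leader conducts a *review* lasting $2n^6$ rounds, during which the followers pull $a$. For each arm, the leader maintains a list of test rewards that is kept from one review to the next. Set

$$y_n=n^++4\log n .$$

The review has three steps.

1. The leader pulls $a$ exactly $n^6$ times. Let $m$ be the mean of these rewards minus $n^{-2}$.
2. For each $k\ne a$, it reads the list of arm $k$ from the beginning, pulling $k$ to extend the list only when necessary. Let $\bar x_{k,s}$ be the mean of the first $s$ entries. It stops and *rejects* $k$ at the first $s\le n^2$ with
$$\bar x_{k,s}<m\quad\text{and}\quad s\,\mathrm{kl}(\bar x_{k,s},m)\ge y_n.\tag{2}$$
If there is no such $s$, it stops at $s=n^2$.
3. If every $k\ne a$ is rejected, then $a$ is *confirmed*. Otherwise the review *fails*. In that case the leader pulls each arm $n^2$ more times and selects the arm $a'\in\{1,\dots,N\}$ with the best mean on these pulls. It then pulls arms other than $a$ until it has made exactly $2Nn^2+a'$ such pulls in the review.

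The leader pulls $a$ in the remaining rounds of the review.

After a confirmation, everyone pulls $a$ until the next checkpoint. After a failure, $a'$ becomes the candidate, and each player runs a fresh copy of UCB1 on its own rewards until the next checkpoint.

### B. The Buying Decision

Each follower buys the reviewed arm $a$ in the round after the review. If the previous review failed, it also buys $a$ in the first round of the current review.

Consider the follower's last purchase of $a$ before the review ends. Either it took place in the first round of the review, or everyone pulled $a$ from that purchase until the review began. In both cases the *number* of delivered observations determines how often the leader pulled other arms during the review. That count is below $2Nn^2$ after a confirmation and equals $2Nn^2+a'$ after a failure. Every follower therefore learns the outcome.

### C. Placing the Checkpoints

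The parameters are $\beta\in(0,1)$ and a continuous function $H:(0,\infty)\to(0,\infty)$. Let $\nu_j=\lceil e^{\sqrt j}\rceil$. For $j\ge j_0$, *stage* $j$ consists of the integers in $[\nu_j,\nu_{j+1})$.

The integer $\nu_j$ is always a checkpoint, and its review is preceded by a *calibration* of $Nj$ rounds in which every player pulls each arm $j$ times. Every player buys all arms immediately before and immediately after these pulls. All players then know the vector $\hat\mu$ of pooled means from this calibration.

Let $\hat H_j$ be $H(L(\hat\mu))$ clipped to $[1/j,j]$, with $\hat H_j=1$ if $\hat\mu\notin\mathcal M$. Set

$$h_j=\lceil \hat H_j\,\nu_j^\beta\rceil .$$

The seed supplies a uniform residue $\theta_j$ modulo $h_j$. The other checkpoints of stage $j$ are its integers congruent to $\theta_j$.

We choose $j_0$, depending only on $N$, so that for all $j\ge j_0$ and all $n$ in stage $j$,

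$$\nu_j<\nu_{j+1}\le2\nu_j,\qquad (2N+1)n^2+N\le n^6,\qquad T_n+Nj+2n^6<T_{n+1}.$$

All the steps then fit in their allotted rounds.

> **Algorithm 1: Checkpoint-Buying$(\beta,H)$**
>
> All players pull arm 1 until the first checkpoint. At each checkpoint $n$:
>
> 1. If $n$ begins a stage, calibrate and fix the checkpoints of that stage.
> 2. The leader reviews the candidate.
> 3. The followers buy as in Section III-B and decode the outcome.
> 4. Until checkpoint $n^+$, all players pull the candidate if it was confirmed, and run UCB1 otherwise.

## IV. Regret Analysis

For $u\ge0$, define the excess pulling regret and the buying cost in logarithmic time by

$$X(u)=\mathbb E\big[R^{\rm pull}_{\rm group}(\lfloor e^u\rfloor)\big]-Lu,\qquad Y(u)=\mathbb E\big[R^{\rm buy}_{\rm group}(\lfloor e^u\rfloor)\big].$$

We average over horizons using

$$\langle f\rangle_U=\frac1{\log U}\int_1^U f(u)\,\frac{du}{u}.$$

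In all limits, $\mu$, $M$, $N$ and the prices are fixed.

### A. Group Pulling Regret and Group Buying Cost

**Theorem 1.** *For every regular policy, every $\mu\in\mathcal M$, every $\beta\in(0,1)$ and every $\lambda>0$,*

$$\liminf_{U\to\infty}\left\langle\frac{X(u)}{u^\beta}+\lambda\frac{Y(u)}{u^{1-\beta}}\right\rangle_U\ \ge\ \sqrt{\frac{2\lambda\bar BL}{1-\beta}}.\tag{3}$$

*This remains true if each purchase reveals the complete history of all players before the current round.*

*Proof.* See Appendix B.

**Remark 1.** The evidence against an arm fluctuates on the scale $\sqrt{\log T}$, which is as large as the term we seek. The proof therefore keeps the group's log-likelihood ratio exact, so that its fluctuations cancel in expectation. It approximates only the evidence that a player has not yet bought.

**Theorem 2.** *Checkpoint-Buying$(\beta,H)$ is regular, and for every $\mu\in\mathcal M$,*

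$$X(u)\le\Big(\frac{L\,H(L)}2+o(1)\Big)u^\beta,\qquad Y(u)\le\Big(\frac{\bar B}{(1-\beta)H(L)}+o(1)\Big)u^{1-\beta}.$$

*Proof.* See Appendix C.

### B. Total Group Regret and Server Revenue

**Theorem 3.** *Let $\mu\in\mathcal M$.*

*(a) Every regular policy satisfies*

$$\limsup_{T\to\infty}\frac{\mathbb E[R_{\rm group}(T)]-L\log T}{\sqrt{\log T}}\ \ge\ 2\sqrt{\bar BL}.\tag{4}$$

*Checkpoint-Buying with $\beta=1/2$ and $H(\ell)=2\sqrt{\bar B/\ell}$ attains equality on all instances simultaneously.*

*(b) Let $\beta\in(0,1)$ and $x,y>0$. There is a regular policy with $\limsup X(u)/u^\beta\le x$ and $\limsup Y(u)/u^{1-\beta}\le y$ at $\mu$ if and only if*

$$xy\ \ge\ \frac{\bar BL}{2(1-\beta)}.$$

*(c) If a regular policy attains equality in (4), then $\langle Y(u)/\sqrt u\rangle_U\to\sqrt{\bar BL}$.*

*Proof.* See Appendix D.

**Remark 2.** In Theorems 1 and 2 of [1], the combined coefficient of $\log T$ is

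$$8\min\{M,B+1\}\sum_{k\ne k^\star}\frac1{\Delta_k}+\frac{MB}{\log(1+B)}.$$

The optimal coefficient is $L\le\frac12\sum_{k\ne k^\star}1/\Delta_k$. The number of players and the price first enter at order $\sqrt{\log T}$, through the product $(M-1)B$.

**Remark 3.** Part (c) says that, averaged over horizons, every optimal policy pays exactly half of its second-order regret to the server. Since $\bar B$ omits the largest price, raising that price further does not change this revenue.

### C. Free Pull Counts

Buying-UCB uses an additional service: the server announces every player's pull counts in every round at no charge. These counts can carry all the information that the players need.

**Proposition 1.** *With free pull counts, there is a regular policy that never buys and satisfies $\mathbb E[R_{\rm group}(T)]\le L\log T+O(\log\log T)$ for every $\mu\in\mathcal M$.*

*Proof.* See Appendix D.

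The leading term matches the Lai–Robbins lower bound. Thus, up to $o(\sqrt{\log T})$, withholding the counts costs the players the entire square-root term in (4).

## V. Conclusion and Future Work

For regular anytime policies, a price $B$ per purchase adds $2\sqrt{(M-1)BL\log T}$ to the centralized regret, in the sense of Theorem 3. Half of this amount is paid to the server, and half is spent exploring early.

The results are asymptotic and concern players who jointly minimize the group regret. The lower bound holds on average over horizons, and hence along an unbounded sequence of them. It makes no claim about a policy tuned to one known horizon. Sharp finite-time bounds, and prices that grow with time, are natural next questions.

## Appendix A: Preliminaries

Constants $C$ may change from line to line. They may depend on the instance, the policy and all fixed parameters, but not on running indices or horizons. Let $f_q$ be the Bernoulli$(q)$ mass function. We use Hoeffding's inequality and its Chernoff form [18]: the mean $\bar x$ of $s$ independent Bernoulli$(q)$ variables satisfies

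$$\mathbb P\big(\bar x<q,\ s\,\mathrm{kl}(\bar x,q)\ge y\big)\le e^{-y}.\tag{5}$$

In Appendices A and B the policy is regular, and a purchase reveals the complete earlier history. This includes the model of Section II, since a player can ignore the extra information. We generate rewards from independent tables, one for each player and arm, read in order.

Fix a sub-optimal arm $k$ and set

$$d=\mathrm{kl}(\mu_k,\mu_*),\qquad z(x)=\log\frac{f_{\mu_k}(x)}{f_{\mu_*}(x)},\qquad \zeta=\max_{x\in\{0,1\}}|z(x)|.$$

Number the group's pulls of arm $k$ by round, breaking ties by player. Let $t_i$ be the round of pull $i$, with $t_0=0$. Let $Z_i$ be the sum of $z$ over the rewards of the first $i$ pulls.

Let $\tau\le T$ be the round of player $p$'s last purchase up to round $T$, with $\tau=1$ if there is none. The *view* of $p$ in round $T$ consists of the seed, the complete history before $\tau$, and $p$'s own history from $\tau$ until just before its pull in round $T$. Let $\mathcal K_p(T)$ be the set of pulls of arm $k$ in this view, and let $\Lambda_p(T)$ be the sum of $z$ over their rewards.

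**Definition 2.** The *backlog* $D_{p,i}$ is the number of pulls among the first $i$ that were made by players other than $p$ and are not in $\mathcal K_p(t_i)$. Let $D_i=\max_pD_{p,i}$.

The first lemma shows that a backlog forces the group to explore early.

**Lemma 1.** *Fix $\eta\in(0,1)$. For every $i\ge1$, with probability at least $1-Ci^{-3}$, we have $t_i<\infty$ and*

$$\log t_i\le Z_i-(1-\eta)dD_i+C\log i.\tag{6}$$

*Proof.* It suffices to treat large $i$.

*Step 1: Every player needs enough evidence.* Obtain $\mu'$ from $\mu$ by changing the mean of arm $k$ to $\mu_*+1/i$. Under $\mu'$, arm $k$ is optimal and the smallest gap is $1/i$. By regularity, for $3\le T\le2^{i^2}$ the expected number of pulls of other arms by round $T$ is at most $i\cdot c(i\log T)^c\le c\,i^{3c+1}$.

If $|\mathcal K_p(T)|\le i$, player $p$ has made at least $T-1-i$ such pulls. Use Markov's inequality when $T\ge2i+2$, and the trivial bound otherwise. This gives a constant $c_1$ with

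$$\mathbb P_{\mu'}\big(|\mathcal K_p(T)|\le i\big)\le i^{c_1}/T\qquad(1\le T\le2^{i^2}).\tag{7}$$

Given the seed, a feasible view occurs exactly when the table entries listed in it take their listed values. Indeed, those entries determine the history before $\tau$ and all of $p$'s later decisions in the view, including its decisions to buy or not to buy. The likelihood ratio of the view under $\mu$ against $\mu'$ is therefore the product of $f_{\mu_k}/f_{\mu_*+1/i}$ over the rewards in $\mathcal K_p(T)$. When $|\mathcal K_p(T)|\le i$, this ratio is at most $Ce^{\Lambda_p(T)}$. By (7),

$$\mathbb P_\mu\big(|\mathcal K_p(T)|\le i,\ \Lambda_p(T)\le\log T-(c_1+5)\log i\big)\le Ci^{-5}.$$

A union bound shows that, with probability at least $1-Ci^{-3}$,

$$|\mathcal K_p(T)|\le i\ \Longrightarrow\ \Lambda_p(T)>\log T-(c_1+5)\log i\tag{8}$$

for all $p$ and all $T\in\{1,2,4,\dots,2^{i^2}\}$.

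*Step 2: Unbought samples contain evidence.* Take a fixed block of $s\ge1$ consecutive entries in a player's table for arm $k$. For $v>0$, Hoeffding's inequality gives

$$\mathbb P\Big(\sum_{\rm block}z<(1-\eta)ds-v\Big)\le \exp\Big(-\frac{(\eta ds+v)^2}{2s\zeta^2}\Big)\le\exp\Big(-\frac{2\eta dv}{\zeta^2}\Big).$$

Choose $v=c_2\log i$ to make the right side $i^{-5}$. With probability at least $1-Mi^{-3}$, every block within the first $i$ entries of any of the $M$ tables then satisfies

$$\sum_{\rm block}z\ge(1-\eta)ds-c_2\log i.\tag{9}$$

*Step 3: Combining the two.* Assume (8) and (9). If $|\mathcal K_p(T)|\le i$, then $\Lambda_p(T)\le\zeta i$. For large $i$ this contradicts (8) at $T=2^{i^2}$. Hence $t_i<2^{i^2}$.

Let $T$ be the largest power of two with $T\le t_i$, and choose $p$ with $D_{p,i}=D_i$. All pulls in $\mathcal K_p(T)$ precede round $t_i$, so they are among the first $i$, and (8) applies.

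The remaining pulls among the first $i$ form at most one block in each player's table. There are at least $D_i$ of them, because $\mathcal K_p(T)\subseteq\mathcal K_p(t_i)$. Therefore

$$Z_i\ge\Lambda_p(T)+(1-\eta)dD_i-Mc_2\log i\ge\log t_i+(1-\eta)dD_i-C\log i.\qquad\blacksquare$$

Since $t_i$ is nondecreasing in $i$, Lemma 1 implies that every $t_i$ is almost surely finite. Each pull is chosen before its reward is seen, so the successive rewards of arm $k$ are i.i.d. Consequently, by (6) and Hoeffding's inequality,

$$\mathbb E[Z_i]=di,\qquad \mathbb P\big(\log t_i>(1+\eta)di\big)\le Ci^{-3}.\tag{10}$$

The second lemma shows that small backlogs require many purchases. Let $b_i$ be the sum of $B_p$ over the players who buy at least once in a round in $(t_{i-1},t_i]$.

**Lemma 2.** *Fix $\alpha>0$ and $\beta\in(0,1)$. There is a deterministic constant $C$ such that, almost surely, for all $I\ge1$,*

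$$\sum_{i=1}^I\Big(i^{-1-\beta}D_i+\frac{\alpha^2}{2\bar B}\,i^{\beta-1}b_i\Big)\ge\alpha\log I-C.$$

*Proof.* Set $D_{p,0}=0$. In passing from $i-1$ to $i$, the backlog of each player counted in $b_i$ is reset to zero. Then the backlog of every player except the one making pull $i$ increases by one.

For $x\ge0$ define

$$\phi_i(x)=\tfrac12\,i^{-1-\beta}(\alpha i^\beta-x)_+^2,\qquad \Phi_i=\sum_pB_p\,\phi_i(D_{p,i}),$$

with $\phi_0=0$ and $\Phi_0=0$. We bound $\Phi_i-\Phi_{i-1}$ in three steps.

First, replace $\phi_{i-1}$ by $\phi_i$. Since $i^{-1-\beta}$ is decreasing and $i^\beta-(i-1)^\beta\le i^{\beta-1}$, we have $\phi_i(x)\le\phi_{i-1}(x)+\alpha^2i^{\beta-2}$.

Second, perform the resets. They increase the potential by at most $b_i\phi_i(0)=\frac12\alpha^2i^{\beta-1}b_i$.

Third, perform the increments. Each affected player $p$ satisfies

$$\phi_i(D_{p,i}-1)-\phi_i(D_{p,i})\ge i^{-1-\beta}(\alpha i^\beta-D_i)_+ .$$

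The prices of these $M-1$ players sum to at least $\bar B$. Altogether,

$$\Phi_i-\Phi_{i-1}\le\alpha^2i^{\beta-2}\sum_pB_p+\frac{\alpha^2}2i^{\beta-1}b_i-\bar B\Big(\frac\alpha i-i^{-1-\beta}D_i\Big).$$

Sum over $i\le I$ and divide by $\bar B$. The claim follows from $\Phi_I\ge0$, $\sum_i i^{\beta-2}<\infty$ and $\sum_{i\le I}1/i\ge\log I$. $\blacksquare$

## Appendix B: Proof of Theorem 1

Keep the notation of Appendix A, and put

$$X_k(u)=d\,\mathbb E\big[\#\{i\ge1:\log t_i\le u\}\big]-u.$$

Fix $\eta\in(0,1)$. Let $U$ be large and let $I=\lfloor U/\log U\rfloor$.

*The pulling term.* For $u\ge0$ define

$$w(u)=\max(u,1)^{-1-\beta}\,\mathbf 1\{u<U\},\qquad W(u)=\int_u^\infty w(v)\,dv.$$

The function $W$ is convex and nonincreasing, with values in $[0,1+1/\beta]$. Tonelli's theorem gives

$$\int_0^UwX_k\,du=d\sum_{i\ge1}\mathbb E[W(\log t_i)]-\int_0^UW\,du.$$

Also $\int_0^UW\le dW(0)+d\sum_{i\ge1}W(di)$, and $W(di)=0$ when $di\ge U$. Hence

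$$\int_0^UwX_k\,du\ge d\sum_{1\le i<U/d}\mathbb E\big[W(\log t_i)-W(di)\big]-C.\tag{11}$$

On the event (6), convexity gives

$$W(\log t_i)-W(di)\ge w(di)(di-\log t_i)\ge w(di)\big(di-Z_i+(1-\eta)dD_i-C\log i\big).$$

The complementary event has probability at most $Ci^{-3}$. On it, the left side is at least $-C$ and the right side is at most $Ci$. Using $\mathbb E[Z_i]=di$, we obtain

$$\mathbb E\big[W(\log t_i)-W(di)\big]\ge w(di)\big((1-\eta)d\,\mathbb E[D_i]-C\log i\big)-Ci^{-2}.$$

The error terms are summable, uniformly in $U$. Substitute into (11) and discard the nonnegative backlog terms with $i>I$. The interval $u\in[0,1]$ and the indices $i<1/d$ change the result by a bounded amount. Thus

$$\int_1^Uu^{-1-\beta}X_k(u)\,du\ge(1-\eta)d^{1-\beta}\sum_{i\le I}i^{-1-\beta}\,\mathbb E[D_i]-C.\tag{12}$$

*The buying term.* Define

$$V(v)=\frac{\big(\max(v,1)^{\beta-1}-U^{\beta-1}\big)_+}{1-\beta}.$$

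A purchase in round $t$ contributes its price times $V(\log t)$ to the integral of the buying cost against $u^{\beta-2}$ over $[1,U]$. The function $V$ is bounded and nonincreasing, and $b_i\le\sum_pB_p$. By (10),

$$\int_1^Uu^{\beta-2}Y(u)\,du\ge\sum_{i\le I}\mathbb E[b_iV(\log t_i)]\ge\sum_{i\le I}V\big((1+\eta)di\big)\,\mathbb E[b_i]-C.$$

We have $(1+\eta)^{\beta-1}>1-\eta$ and $I/U\to0$. For large $U$ and $1/d\le i\le I$, it follows that $V((1+\eta)di)\ge(1-\eta)(di)^{\beta-1}/(1-\beta)$. Therefore

$$\int_1^Uu^{\beta-2}Y(u)\,du\ge\frac{(1-\eta)d^{\beta-1}}{1-\beta}\sum_{i\le I}i^{\beta-1}\,\mathbb E[b_i]-C.\tag{13}$$

*Combining the terms.* Add $\lambda/L$ times (13) to (12), and apply Lemma 2 with

$$\alpha=d^{\beta-1}\sqrt{\frac{2\lambda\bar B}{(1-\beta)L}}.$$

This yields

$$\int_1^U\Big(\frac{X_k(u)}{u^\beta}+\frac\lambda L\,\frac{Y(u)}{u^{1-\beta}}\Big)\frac{du}u\ge(1-\eta)\sqrt{\frac{2\lambda\bar B}{(1-\beta)L}}\,\log I-C.$$

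Multiply by $\Delta_k/\mathrm{kl}(\mu_k,\mu_*)$ and sum over $k\ne k^\star$. These weights sum to $L$, and the weighted sum of the $X_k$ is $X$. Divide by $\log U$ and use $\log I/\log U\to1$. Letting $\eta\downarrow0$ proves (3). $\blacksquare$

## Appendix C: Proof of Theorem 2

Here we generate rewards from separate independent tables for the calibrations, for the leader's test lists, and for each other use. The checkpoint schedule depends only on the seed and the calibration tables. Lemmas 3 and 4 are conditional on these, so the schedule is fixed and the other tables keep their laws. Their constants do not depend on the schedule.

**Lemma 3.** *On every instance, the probability that review $n$ confirms a sub-optimal arm is at most $2n^{-2}e^{-n^+}$.*

*Proof.* By Hoeffding's inequality, $m\le\mu_a\le\mu_*$ except with probability $e^{-2n^2}$. To confirm $a\ne k^\star$, the leader must reject $k^\star$. If $m\le\mu_*$, condition (2) then gives some $s\le n^2$ with

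$$\bar x_{k^\star,s}<\mu_*,\qquad s\,\mathrm{kl}(\bar x_{k^\star,s},\mu_*)\ge y_n.$$

By (5), this has probability at most $n^2e^{-y_n}=n^{-2}e^{-n^+}$. Finally, $e^{-2n^2}\le n^{-2}e^{-n^+}$ because $n^+\le2n$. $\blacksquare$

The period following review $n$ has fewer than $e^{n^+}$ rounds. Over all time, the periods following wrong confirmations therefore contribute expected regret at most

$$2M\sum_n n^{-2}\le4M.\tag{14}$$

For $u=\log T$, let $\kappa(u)$ be the first checkpoint greater than $u$, and let $Q(u)$ be the number of checkpoints at most $u$. These $Q(u)$ checkpoints are exactly those begun by round $T$.

**Lemma 4.** *Excluding the pulls and purchases of the calibrations, the expected pulling regret by round $T$ is at most $L\kappa(u)+O(\log u)$, and the expected buying cost is at most $\bar BQ(u)+O(1)$.*

*Proof.* Let $n_1$ be a sufficiently large constant depending on $\mu$. Call checkpoint $n$ *typical* if $n\ge n_1$, its candidate is $k^\star$, $|m-\mu_*|\le2n^{-2}$, and the candidate is confirmed. We claim that

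$$\mathbb P(n\text{ is not typical})\le Ce^{-n}.\tag{15}$$

For large $n$, the preceding checkpoint $n'$ satisfies $n'\ge n/2$. A wrong candidate at $n$ requires a wrong confirmation at $n'$ or a wrong selection in step 3 at $n'$. These have probabilities at most $2e^{-n}$ and $Ne^{-(n')^2\Delta_{\min}^2/2}$, respectively.

If the candidate is $k^\star$, then $|m-\mu_*|\le2n^{-2}$ except with probability $2e^{-2n^2}$. For each $k\ne k^\star$, we also have $\bar x_{k,n^2}\le\mu_k+\Delta_k/3$ except with probability $e^{-2n^2\Delta_k^2/9}$. On these events, for $n\ge n_1$, we have $m-\bar x_{k,n^2}\ge\Delta_k/3$. Pinsker's inequality then gives

$$n^2\,\mathrm{kl}(\bar x_{k,n^2},m)\ge 2n^2\Delta_k^2/9\ge y_n.$$

Every sub-optimal arm is therefore rejected, which proves (15).

A review costs at most $2Mn^6$ in pulling regret. By (1), the UCB1 period after a failure costs at most $Cn$ in conditional expectation. Together with (14) and (15), this shows that atypical checkpoints and the periods following them contribute $O(1)$ in total. So do the rounds before the first checkpoint.

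At a typical checkpoint, the only sub-optimal pulls are those that extend the test lists. Fix $k\ne k^\star$, with $z,d,\zeta$ as in Appendix A, and let $x_1,x_2,\dots$ be the table for its list. Define

$$\sigma(y)=\min\Big\{s:\sum_{r\le s}z(x_r)\ge y\Big\}.$$

Wald's identity gives $\mathbb E[\sigma(y)]\le(y+\zeta)/d$ for $y>0$.

At a typical checkpoint $n$, we have $m>\mu_k$ and $|\log f_m-\log f_{\mu_*}|\le C_0n^{-2}$ for a constant $C_0$. If $s=\sigma(y_n+C_0)$ is at most $n^2$, then

$$s\big[\mathrm{kl}(\bar x_{k,s},m)-\mathrm{kl}(\bar x_{k,s},\mu_k)\big]=\sum_{r\le s}\log\frac{f_{\mu_k}(x_r)}{f_m(x_r)}\ge y_n.$$

This forces $\bar x_{k,s}<m$, since otherwise the bracket would be nonpositive. So (2) holds at $s$. If instead $\sigma(y_n+C_0)>n^2$, the test stops before that index anyway. In either case the leader reads at most $\sigma(y_n+C_0)$ entries.

Each entry is pulled only once, and $y_n\le\kappa(u)+4\log u$ for all checkpoints $n\le u$. Hence all typical reviews begun by round $T$ together pull arm $k$ at most $\sigma(\kappa(u)+4\log u+C_0)$ times. Take expectations, multiply by $\Delta_k$ and sum over $k$ to obtain the pulling bound.

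Each follower buys once per checkpoint, and at most once more for each failed review. By (15), the expected number of failed reviews is bounded. This gives the buying bound. $\blacksquare$

*Proof of Theorem 2.* At most $(\log u)^2$ stages begin by round $T$. Their calibrations contribute $O((\log u)^4)$ pulling regret and $O((\log u)^2)$ buying cost, uniformly in $\mu$.

We first verify regularity. There are at most $u$ checkpoints by round $T$. Each review costs at most $2Mu^6$. By (1), each UCB1 period costs at most $MN(16u/\Delta_{\min}+5)$ in expectation. Adding the calibrations, the initial rounds and (14), the expected pulling regret is at most $c\,u^7/\Delta_{\min}$, with $c$ independent of $\mu$.

Next, $H\circ L$ is positive and continuous on the open set $\mathcal M$. For every $\epsilon>0$, the estimate in stage $j$ satisfies

$$\mathbb P(\|\hat\mu-\mu\|_\infty>\epsilon)\le2Ne^{-2Mj\epsilon^2}.$$

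Since $1/j\le\hat H_j\le j$, it follows that

$$\mathbb E[\hat H_j]\to H(L),\qquad \mathbb E[1/\hat H_j]\to1/H(L).$$

Suppose that $\lfloor u\rfloor$ lies in stage $j$. Given $h_j$, the distance from $\lfloor u\rfloor$ to the next larger integer congruent to $\theta_j$ is uniform on $\{1,\dots,h_j\}$. The start of the next stage can only make $\kappa(u)$ earlier than that integer. Hence

$$\mathbb E[\kappa(u)]-u\le\frac{\mathbb E[h_j]+1}2\le\Big(\frac{H(L)}2+o(1)\Big)u^\beta.$$

An integer $n\ne\nu_j$ in stage $j$ is a checkpoint with probability $\mathbb E[1/h_j]$. Because $\nu_{j+1}/\nu_j\to1$, this is at most $(1+o(1))n^{-\beta}/H(L)$. Summing over $n\le u$ and adding the first checkpoint of each stage gives

$$\mathbb E[Q(u)]\le\Big(\frac1{(1-\beta)H(L)}+o(1)\Big)u^{1-\beta}.$$

Substitute these two estimates into Lemma 4 and add the calibration costs. Since $\log\lfloor e^u\rfloor=u+o(1)$, the stated bounds on $X$ and $Y$ follow. $\blacksquare$

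## Appendix D: Proofs of Theorem 3 and Proposition 1

We use the fact that $\limsup_U\langle f\rangle_U\le\limsup_uf(u)$ for every locally bounded measurable $f$.

*Proof of Theorem 3.* (a) Theorem 1 with $\beta=1/2$ and $\lambda=1$ gives (4). With $H(\ell)=2\sqrt{\bar B/\ell}$, Theorem 2 bounds each of $X(u)$ and $Y(u)$ by $(\sqrt{\bar BL}+o(1))\sqrt u$.

(b) For necessity, Theorem 1 gives $x+\lambda y\ge\sqrt{2\lambda\bar BL/(1-\beta)}$. Take $\lambda=x/y$ and square. For sufficiency, apply Theorem 2 with the constant function $H\equiv2x/L(\mu)$.

(c) By assumption, $\limsup_U\langle(X+Y)/\sqrt u\rangle_U\le2\sqrt{\bar BL}$. Subtracting this from (3) with $\beta=1/2$ gives

$$\liminf_{U\to\infty}\,(\lambda-1)\big\langle Y(u)/\sqrt u\big\rangle_U\ge2(\sqrt\lambda-1)\sqrt{\bar BL}\qquad\text{for all }\lambda>0.$$

Divide by $\lambda-1$. Letting $\lambda\downarrow1$ shows that the lower limit of the average is at least $\sqrt{\bar BL}$. Letting $\lambda\uparrow1$ shows that its upper limit is at most $\sqrt{\bar BL}$. $\blacksquare$

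*Proof of Proposition 1.* Run Algorithm 1 with every integer $n\ge\nu_{j_0}$ as a checkpoint, omitting all calibrations and purchases. The followers decode each review from the leader's published pull counts. Lemma 3, the pulling bound of Lemma 4 and the proof of regularity apply unchanged. Since $\kappa(u)\le u+1$ for large $u$, the expected group regret is at most $L\log T+O(\log\log T)$. $\blacksquare$
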